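# A Short Proof of the Normal Form of Do-Calculus Derivations via Round Trips

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-calculus rewrites interventional probabilities one rule at a time. Yvernes, Devijver, Clausel and Gaussier showed that every such derivation can be replaced by four explicit rule applications. We give a short, purely graphical proof of their theorem. To each expression we attach its *round trips*, the d-connecting walks that lead from the outcome back to the outcome, and we show that a rule is valid exactly when it leaves this set unchanged. The normal form follows directly, without reordering any derivation. The same invariant gives a canonical representative for each class of equivalent expressions.

## 1 Introduction

The three rules of the do-calculus (Pearl, 1995) relate probabilities of the form $P(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf w)$, called *expressions*. Two expressions are *equivalent* in a causal graph when a chain of valid rule applications leads from one to the other. Such a chain may have to pass through a larger intervention set than either of its ends, as the following example shows.

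**Example 1.** The Napkin graph (Pearl and Mackenzie, 2018) has edges
$$W\to Z\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y .$$
Rule 3 followed by Rule 2 gives
$$P(y\mid \mathrm{do}(x))=P(y\mid \mathrm{do}(x,z))=P(y\mid \mathrm{do}(z),x).$$
The opposite order would pass through $P(y\mid x)$, and is not valid.

Yvernes et al. (2026, Theorem 6) proved that two applications of Rule 2 and two of Rule 3, on explicit sets, always suffice. Theirs is the only proof we know of. It first establishes a shortcut theorem by constructing linear Gaussian counterexamples and computing conditional covariances. It combines this with five graphical lemmas to obtain four theorems on how the rules compose. It then splits, sorts, cancels and merges the steps of an arbitrary derivation. We replace all of these stages by one invariant.

Our argument draws on several earlier ideas. The description of d-separation by walks is standard (Shachter, 1998; Koster, 2002; Zhao, 2024). Rules 2 and 3 can both be read as separation from intervention indicators (Spirtes et al., 1993; Pearl, 1995; Dawid, 2002), and our analysis of a single rule is a walk version of that reading. The vertices visited by our round trips correspond to the requisite probability nodes of Shachter (1998). The closest precedent for the invariance is due to Shpitser and Pearl (2006, Lemma 2 and Corollary 1). They show that applications of Rule 2 do not interfere with one another, and deduce that there is a unique maximal one. Finally, Huang and Valtorta (2006, Lemma 4) derive Rule 1 from Rules 2 and 3. The converse is Theorem 2 of Yvernes et al. (2026), and its indicator form is Proposition 5.2 of Tikka (2026). None of these results is assumed below.

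This paper makes three contributions:

- We show that each of the three rules is valid if and only if it preserves round trips (Theorem 1).
- We deduce the normal form theorem in its full generality (Theorem 2), together with the graphical criterion and the diameter bound that accompany it.
- We obtain a canonical representative of each equivalence class, computable in linear time.

Section 2 fixes notation and Section 3 defines round trips. Section 4 states the two theorems, Section 5 gives the canonical representative, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

Throughout, $\mathcal G$ is an acyclic directed mixed graph (ADMG) on a finite vertex set $\mathcal V$. Bold capitals denote sets of variables.

**Graphs.** We write $\mathrm{Anc}(\mathbf C,\mathcal G)$ for the set of ancestors of $\mathbf C$, which includes $\mathbf C$. The graph $\mathcal G_{\overline{\mathbf X}\,\underline{\mathbf Z}}$ is obtained by deleting the edges with an arrowhead at $\mathbf X$ and the edges with a tail at $\mathbf Z$.

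A *walk* is a sequence of vertices with a specified edge between consecutive ones. It may repeat vertices and edges, and it may have length zero. A *path* is a walk with no repeated vertex. An interior occurrence of a vertex is a *collider* if both adjacent edges have an arrowhead at it, and a *non-collider* otherwise.

A walk is *active given* $\mathbf C$ if its colliders are ancestors of $\mathbf C$ and its non-colliders are outside $\mathbf C$. Two sets are *d-separated* given $\mathbf C$, written with $\perp\!\!\!\perp$, if no active path joins them. A walk is *open given* $\mathbf C$ if its colliders are in $\mathbf C$ and its non-colliders are outside $\mathbf C$. Subwalks and reversals of open walks are open. We use one standard fact (see Zhao, 2024, Proposition 6), which is reproved in Appendix A.

**Lemma 1.** *Let $\mathbf A,\mathbf B,\mathbf C$ be pairwise disjoint vertex sets of an ADMG. Then $\mathbf A$ and $\mathbf B$ are d-separated given $\mathbf C$ if and only if no walk from $\mathbf A$ to $\mathbf B$ is open given $\mathbf C$.*

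**Expressions.** No rule changes the outcome set, so we fix a non-empty $\mathbf Y\subseteq\mathcal V$. An expression $P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)$ is specified by disjoint sets $\mathbf X,\mathbf W\subseteq\mathcal V\setminus\mathbf Y$. It gives each variable a *status*: *intervened* in $\mathbf X$, *observed* in $\mathbf W$, and *free* elsewhere. The variables of $\mathbf Y$ are always free.

**Do-Calculus.** For pairwise disjoint $\mathbf Y,\mathbf X,\mathbf W,\mathbf Z$, put
$$Q_{\rm free}=P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w),\quad Q_{\rm obs}=P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf z,\mathbf w),\quad Q_{\rm do}=P(\mathbf y\mid\mathrm{do}(\mathbf x,\mathbf z),\mathbf w),$$
and let $\mathbf Z(\mathbf W)=\mathbf Z\setminus\mathrm{Anc}(\mathbf W,\mathcal G_{\overline{\mathbf X}})$. Each rule links two of these expressions and comes with a graph.

| Rule | Links | Graph |
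|---|---|---|
| $\mathcal R_1(\mathbf Z)$ | $Q_{\rm free}$ and $Q_{\rm obs}$ | $\mathcal H_1=\mathcal G_{\overline{\mathbf X}}$ |
| $\mathcal R_2(\mathbf Z)$ | $Q_{\rm obs}$ and $Q_{\rm do}$ | $\mathcal H_2=\mathcal G_{\overline{\mathbf X}\,\underline{\mathbf Z}}$ |
| $\mathcal R_3(\mathbf Z)$ | $Q_{\rm free}$ and $Q_{\rm do}$ | $\mathcal H_3=\mathcal G_{\overline{\mathbf X}\,\overline{\mathbf Z(\mathbf W)}}$ |

Rule $\mathcal R_i(\mathbf Z)$ is *valid* if $\mathbf Y\perp\!\!\!\perp_{\mathcal H_i}\mathbf Z\mid\mathbf X,\mathbf W$, and it *fails* otherwise. For $\mathbf Z=\emptyset$ it is valid and changes nothing. For Rules 2 and 3, the superscript $\uparrow$ marks an application towards $Q_{\rm do}$, and $\downarrow$ marks the reverse. A sequence of applications, read from left to right, is valid if each step is.

The *derivation graph* of Yvernes et al. (2026) has the expressions as vertices and the valid applications as edges. Equivalence means lying in the same connected component.

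## 3 Round Trips and Equivalent Expressions

We now define the invariant.

**Definition 1 (Round Trips).** A *round trip* of $Q=P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)$ is a walk in $\mathcal G$ that starts in $\mathbf Y$, ends in $\mathbf Y$, avoids $\mathbf X$, and is open given $\mathbf W$. The set of round trips of $Q$ is denoted by $\mathcal T(Q)$.

The two endpoints may differ, and the walk may revisit $\mathbf Y$ on the way. The set $\mathcal T(Q)$ may be infinite, but we never need to enumerate it.

**Example 2.** In the Napkin graph, $P(y\mid\mathrm{do}(x))$ has only the round trip of length zero. Indeed, a longer one would have to begin $Y\leftrightarrow W\to Z\to X$, and $X$ must be avoided. The same holds for $P(y\mid\mathrm{do}(z),x)$: the start $Y\leftarrow X$ would make the observed variable $X$ a non-collider, and $Y\leftrightarrow W$ can only continue to $Z$. In contrast, $P(y\mid x)$ has the round trip
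$$Y\leftrightarrow W\to Z\to X\leftarrow Z\leftarrow W\leftrightarrow Y .$$

A round trip reveals the status of every vertex it visits: colliders are observed, and all other occurrences are free. It imposes no condition on the remaining vertices. This gives two elementary properties.

**Lemma 2.** *Let $Q$ and $Q'$ be expressions.*

1. *If $Q'$ is obtained from $Q$ by making the variables of a set $\mathbf Z$ intervened, then $\mathcal T(Q')$ consists of the round trips of $Q$ that avoid $\mathbf Z$.*
2. *$\mathcal T(Q)=\mathcal T(Q')$ if and only if no round trip of either expression visits a variable whose status differs in $Q$ and $Q'$.*

## 4 Invariance of Round Trips and Normal Forms

### 4.1 Validity of a Single Rule

The three graphical conditions of the do-calculus all express the same property.

**Theorem 1.** *An application of $\mathcal R_1$, $\mathcal R_2$ or $\mathcal R_3$ linking $Q$ and $Q'$ is valid if and only if $\mathcal T(Q)=\mathcal T(Q')$.*

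The idea is that a walk from $\mathbf Y$ to $\mathbf Z$ that violates a rule can be retraced to form a round trip through $\mathbf Z$. Conversely, such a round trip can be cut to give a violating walk. In particular, a single rule linking two equivalent expressions is always valid, which is the shortcut theorem of Yvernes et al. (2026, Theorem A).

### 4.2 The Four-Step Normal Form

The equivalence of (i) and (iii) below is Theorem 6 of Yvernes et al. (2026).

**Theorem 2.** *Let $Q=P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)$ and $\widetilde Q=P(\mathbf y\mid\mathrm{do}(\widetilde{\mathbf x}),\widetilde{\mathbf w})$ be expressions, and put*
$$\mathbf Z_2^\uparrow=\mathbf W\setminus\widetilde{\mathbf W},\qquad \mathbf Z_3^\uparrow=(\widetilde{\mathbf X}\cup\widetilde{\mathbf W})\setminus(\mathbf X\cup\mathbf W),$$
$$\mathbf Z_2^\downarrow=\widetilde{\mathbf W}\setminus\mathbf W,\qquad \mathbf Z_3^\downarrow=(\mathbf X\cup\mathbf W)\setminus(\widetilde{\mathbf X}\cup\widetilde{\mathbf W}).$$
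*The following are equivalent:*

- *(i) $Q$ and $\widetilde Q$ are equivalent under the do-calculus;*
- *(ii) $\mathcal T(Q)=\mathcal T(\widetilde Q)$;*
- *(iii) the sequence $\mathcal R_2^\uparrow(\mathbf Z_2^\uparrow)\,\mathcal R_3^\uparrow(\mathbf Z_3^\uparrow)\,\mathcal R_3^\downarrow(\mathbf Z_3^\downarrow)\,\mathcal R_2^\downarrow(\mathbf Z_2^\downarrow)$ is valid in $\mathcal G$ and transforms $Q$ into $\widetilde Q$.*

The reason is that equivalent expressions can disagree only on variables that no round trip visits. Each intermediate expression in (iii) arises from $Q$ or $\widetilde Q$ by intervening on such variables, which leaves the round trips unchanged.

**Example 3.** By Example 2, $P(y\mid\mathrm{do}(x))$ and $P(y\mid\mathrm{do}(z),x)$ are equivalent, and neither is equivalent to $P(y\mid x)$. For the first pair, $\mathbf Z_3^\uparrow=\{Z\}$, $\mathbf Z_2^\downarrow=\{X\}$, and the other two sets are empty. The normal form is therefore the derivation of Example 1.

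Writing out the four steps recovers Corollaries 1 and 2 of Yvernes et al. (2026).

**Corollary 1.** *Let $\mathbf K=\mathbf W\cap\widetilde{\mathbf W}$. Then $Q$ and $\widetilde Q$ are equivalent if and only if*
$$\mathbf Y\perp\!\!\!\perp\mathbf Z_2^\uparrow\mid\mathbf X,\mathbf K\ \text{ in }\ \mathcal G_{\overline{\mathbf X}\,\underline{\mathbf Z_2^\uparrow}},\qquad \mathbf Y\perp\!\!\!\perp\mathbf Z_3^\uparrow\mid\mathbf X,\mathbf W\ \text{ in }\ \mathcal G_{\overline{\mathbf X\cup\mathbf Z_2^\uparrow}\ \overline{\mathbf Z_3^\uparrow(\mathbf K)}},$$
*and the same two conditions hold with the roles of $Q$ and $\widetilde Q$ exchanged. Here $\mathbf Z_3^\uparrow(\mathbf K)=\mathbf Z_3^\uparrow\setminus\mathrm{Anc}(\mathbf K,\mathcal G_{\overline{\mathbf X\cup\mathbf Z_2^\uparrow}})$. Moreover, every connected component of the derivation graph has diameter at most $4$.*

## 5 Application: A Canonical Representative for Each Equivalence Class

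The invariant has a finite summary. Let $\mathbf S(Q)$ be the set of vertices visited by round trips of $Q=P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf w)$. Let $Q^\star$ be the expression that observes $\mathbf W\cap\mathbf S(Q)$ and intervenes on $\mathcal V\setminus\mathbf S(Q)$.

**Corollary 2.** *The expression $Q^\star$ is equivalent to $Q$ and can be computed in time linear in the size of $\mathcal G$. Two expressions $Q$ and $\widetilde Q$ are equivalent if and only if $Q^\star=\widetilde Q^\star$.*

The computation is the Bayes-ball search of Shachter (1998), run after deleting $\mathbf X$.

**Example 4.** In the chain $A\to B\to C$, the round trips of $P(a\mid b,c)$ and of $P(a\mid b)$ visit exactly $A$ and $B$. Both expressions therefore have the representative $P(a\mid\mathrm{do}(c),b)$. The round trips of $P(a\mid c)$ visit all three vertices, so this expression is its own representative and lies in another class.

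## 6 Conclusion and Perspectives

Two expressions are equivalent under the do-calculus exactly when they have the same round trips. The four-step normal form follows because interventions away from these walks do not change them.

Our invariant concerns the three rules alone, with a fixed outcome set. Identification algorithms also marginalize, condition and multiply expressions. It would be interesting to know whether a comparable invariant can organize those longer derivations.

## References

Dawid, A. P. (2002). Influence diagrams for causal modelling and inference. *International Statistical Review*, 70(2):161–189.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. In *UAI*. arXiv:1206.6831.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli*, 8(6):817–840.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika*, 82(4):669–710.

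Pearl, J. and Mackenzie, D. (2018). *The Book of Why*. Basic Books.

Shachter, R. D. (1998). Bayes-Ball: The rational pastime. In *UAI*. arXiv:1301.7412.

Shpitser, I. and Pearl, J. (2006). Identification of conditional interventional distributions. In *UAI*. arXiv:1206.6876.

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*. Springer.

Tikka, S. (2026). Validating identifying functionals across causal diagrams. arXiv:2612.07232.

Yvernes, C., Devijver, E., Clausel, M., and Gaussier, E. (2026). Unveiling the structure of do-calculus reasoning via derivation graphs. In *ICML*. arXiv:2606.03719.

Zhao, Q. (2024). A matrix algebra for graphical statistical models. arXiv:2407.15744.

---

# Supplementary Materials

## A Proofs of the Results of Sections 2 and 3

**Proof of Lemma 1.** Take an active path from $\mathbf A$ to $\mathbf B$. At each collider outside $\mathbf C$, insert a shortest directed path to $\mathbf C$ followed by its reverse. The resulting walk is open.

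Conversely, an open walk is active, so we may take a shortest active walk from $\mathbf A$ to $\mathbf B$. Suppose that a vertex $V$ occurs twice, and delete the segment between the two occurrences. Only the merged occurrence needs checking, and only if it is interior.

- If it is a non-collider, so was one of the two old occurrences. Hence $V\notin\mathbf C$.
- If it is a collider, the old walk enters the first occurrence by an arrowhead. From there, follow the old walk as long as its edges are directed forwards. By acyclicity we stop before the second occurrence, and we stop at a collider. Thus $V$ is an ancestor of a collider, hence of $\mathbf C$.

In both cases the shorter walk is active, a contradiction. So the shortest active walk is a path. ∎

**Proof of Lemma 2.** Let $\mathbf D$ be the set of variables whose status differs in $Q$ and $Q'$. A walk avoiding $\mathbf D$ is a round trip of both expressions or of neither. A walk visiting $\mathbf D$ cannot be a round trip of both, because a round trip determines the status of its vertices. This proves part 2. Part 1 follows from the first observation, since $\mathbf D\subseteq\mathbf Z$ and the round trips of $Q'$ avoid $\mathbf Z$. ∎

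## B Proofs of the Results of Section 4: Invariance of Round Trips and Normal Forms

### B.1 Validity of a Single Rule

**Proof of Theorem 1.** We use the notation of Section 2. No round trip of $Q_{\rm do}$ visits $\mathbf Z$. By part 2 of Lemma 2, it therefore suffices to prove:

- (a) $\mathcal R_1$ fails if and only if $\mathcal R_2$ or $\mathcal R_3$ fails;
- (b) $\mathcal R_2$ fails if and only if some round trip of $Q_{\rm obs}$ visits $\mathbf Z$;
- (c) $\mathcal R_3$ fails if and only if some round trip of $Q_{\rm free}$ visits $\mathbf Z$.

Call an *approach* a walk in $\mathcal G$ from $\mathbf Y$ to $\mathbf Z$ that avoids $\mathbf X$, is open given $\mathbf W$, and meets $\mathbf Z$ only at its last vertex.

By Lemma 1, $\mathcal R_i$ fails if and only if $\mathcal H_i$ contains a walk from $\mathbf Y$ to $\mathbf Z$ that is open given $\mathbf X\cup\mathbf W$. Such a walk avoids $\mathbf X$, since $\mathcal H_i$ has no arrowhead at $\mathbf X$, and it can be cut at its first visit to $\mathbf Z$. Hence $\mathcal R_i$ fails if and only if some approach lies in $\mathcal H_i$.

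Only the last edge of an approach can be missing from $\mathcal H_i$. So an approach with last vertex $Z$:

- always lies in $\mathcal H_1$;
- lies in $\mathcal H_2$ if and only if it ends with an arrowhead at $Z$;
- lies in $\mathcal H_3$ if and only if it ends with a tail at $Z$ or $Z\in\mathrm{Anc}(\mathbf W,\mathcal G_{\overline{\mathbf X}})$.

*Proof of (a).* Every approach ends with an arrowhead or a tail, so it lies in $\mathcal H_2$ or in $\mathcal H_3$.

*Proof of (b).* An approach ending with an arrowhead, followed by its reverse, is a round trip of $Q_{\rm obs}$ visiting $\mathbf Z$. Conversely, cut such a round trip at its first visit to $\mathbf Z$. That occurrence is a collider, so we obtain an approach ending with an arrowhead.

*Proof of (c).* Take an approach in $\mathcal H_3$, with last vertex $Z$. If it ends with a tail, follow it by its reverse. Otherwise, first extend it by a shortest directed path from $Z$ to $\mathbf W$ in $\mathcal G_{\overline{\mathbf X}}$, and then follow the whole walk by its reverse. The added path avoids $\mathbf X$ and meets $\mathbf W$ only at its end, which becomes a collider. In both cases we obtain a round trip of $Q_{\rm free}$ visiting $\mathbf Z$.

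Conversely, cut such a round trip at its first visit to $\mathbf Z$, say at $Z$. This gives an approach, and we are done if it lies in $\mathcal H_3$. Otherwise, the round trip enters $Z$ by an arrowhead and $Z\notin\mathrm{Anc}(\mathbf W,\mathcal G_{\overline{\mathbf X}})$. From $Z$ it must follow forward directed edges until it reaches a collider or its end. A collider reached in this way would be a descendant of $Z$ in $\mathcal G_{\overline{\mathbf X}}$ belonging to $\mathbf W$, which is impossible. So the rest of the round trip is a directed walk from $Z$ to $\mathbf Y$. Its part from the last visit to $\mathbf Z$, read backwards, is an approach ending with a tail, and this approach lies in $\mathcal H_3$. ∎

### B.2 The Four-Step Normal Form

**Proof of Theorem 2.** The implication (iii) ⇒ (i) holds by definition, and (i) ⇒ (ii) follows from Theorem 1.

Assume (ii). Put $\mathbf K=\mathbf W\cap\widetilde{\mathbf W}$, $\mathbf U=\mathbf X\cup\mathbf W$ and $\widetilde{\mathbf U}=\widetilde{\mathbf X}\cup\widetilde{\mathbf W}$. For $\mathbf B\supseteq\mathbf K$, let $[\mathbf B]$ be the expression that observes $\mathbf K$ and intervenes on $\mathbf B\setminus\mathbf K$. By the definition of its four sets, the sequence in (iii) is
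$$Q\ \xrightarrow{\ \mathcal R_2^\uparrow(\mathbf Z_2^\uparrow)\ }\ [\mathbf U]\ \xrightarrow{\ \mathcal R_3^\uparrow(\mathbf Z_3^\uparrow)\ }\ [\mathbf U\cup\widetilde{\mathbf U}]\ \xrightarrow{\ \mathcal R_3^\downarrow(\mathbf Z_3^\downarrow)\ }\ [\widetilde{\mathbf U}]\ \xrightarrow{\ \mathcal R_2^\downarrow(\mathbf Z_2^\downarrow)\ }\ \widetilde Q .$$

Every variable in the four sets has a different status in $Q$ and $\widetilde Q$. By part 2 of Lemma 2, no walk in $\mathcal T(Q)=\mathcal T(\widetilde Q)$ visits these sets.

The expressions $[\mathbf U]$ and $[\mathbf U\cup\widetilde{\mathbf U}]$ arise from $Q$ by intervening on $\mathbf Z_2^\uparrow$ and on $\mathbf Z_2^\uparrow\cup\mathbf Z_3^\uparrow$, respectively. The expression $[\widetilde{\mathbf U}]$ arises from $\widetilde Q$ by intervening on $\mathbf Z_2^\downarrow$. By part 1 of Lemma 2, all five expressions have the same round trips. By Theorem 1, all four steps are valid. ∎

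**Proof of Corollary 1.** The two displayed conditions are those of the first two steps above, because $\mathbf X\cup\mathbf Z_2^\uparrow\cup\mathbf K=\mathbf X\cup\mathbf W$. Exchanging $Q$ and $\widetilde Q$ gives the conditions of the last two steps. The diameter bound follows from (i) ⇒ (iii). ∎

## C Proof of the Result of Section 5: A Canonical Representative

**Proof of Corollary 2.** The set $\mathbf S(Q)$ contains $\mathbf Y$ and is disjoint from $\mathbf X$. So $Q^\star$ arises from $Q$ by intervening on variables that no round trip visits. By Lemma 2 and Theorem 2, it is equivalent to $Q$.

The set $\mathcal T(Q)$ determines $\mathbf S(Q)$ and the status of each vertex in it, and hence determines $Q^\star$. Equivalent expressions therefore have the same representative. The converse follows by transitivity.

To compute $\mathbf S(Q)$, consider the walks that start in $\mathbf Y$, avoid $\mathbf X$ and are open given $\mathbf W$. A vertex $V\in\mathbf W$ lies in $\mathbf S(Q)$ if and only if one of them ends at $V$ with an arrowhead. A vertex $V\notin\mathbf W$ lies in $\mathbf S(Q)$ if and only if one of them ends at $V$ without an arrowhead, length zero being allowed. Indeed, such a walk followed by its reverse is a round trip. Conversely, if we cut a round trip at $V$, one of the two halves, read towards $V$, has the required form.

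The ways to extend one of these walks depend only on its last vertex and on whether it ends with an arrowhead. A graph search over these $2|\mathcal V|$ states therefore finds $\mathbf S(Q)$ in linear time. ∎
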